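\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb}

\newtheorem{Theorem}{Theorem}
\newtheorem{Cor}[Theorem]{Corollary}
\newtheorem{Lemma}[Theorem]{Lemma}
\newtheorem{Ex}[Theorem]{Example}
\newenvironment{Example}{\begin{Ex}\upshape}{\end{Ex}}
\newenvironment{Proof}[1]{\par\medskip\noindent\emph{#1.} }{\hfill$\Box$\par\medskip}
\newcommand{\runin}[1]{\par\bigskip\noindent\textbf{#1.} }

\def\cA{\mathcal A}
\def\cB{\mathcal B}
\def\cC{\mathcal C}
\def\cX{\mathcal X}
\def\cY{\mathcal Y}
\def\RR{\mathbb R}
\def\E{\mathbf E}
\def\Prob{\mathbf P}
\def\eps{\varepsilon}
\def\stat{\varrho^{\mathrm{static}}}
\DeclareMathOperator{\Ent}{Ent}
\DeclareMathOperator{\ent}{ent}
\DeclareMathOperator{\KL}{KL}
\DeclareMathOperator{\vol}{vol}

\title{Logarithmic Loss Bounds for Discrete MDL\\ in Regression and Classification}
\author{Claude}
\date{Autonomous unpublished manuscript}

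\begin{document}
\maketitle

\begin{abstract}
Poland and Hutter bounded the total Hellinger loss of the MDL predictor over a
countable model class by $21w_\mu^{-1}$, where $w_\mu$ is the prior weight of
the true model. For the Bayes mixture the bound is $\ln w_\mu^{-1}$. We prove a
bound for MDL which contains theirs as a special case and is governed by the
information that the likelihood function retains about the data. For Gaussian
linear regression with rational coefficients and natural priors, it gives a
total loss of $O(\ln w_\mu^{-1})$ on every infinite input sequence. With an
unbounded number of features, as for polynomials, it gives
$O(\ln^2w_\mu^{-1})$. Both orders are sharp. The same upper bounds hold for
logistic classification with noisy labels.
\end{abstract}

%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%
\section{Introduction}
%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%

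A learner with a prior on a class of models can average over the class, or it
can commit to the single model of \emph{minimum description length} (MDL). How
much accuracy does the second choice cost? Which property of the class decides
whether the cost is large?

Suppose that the class is countable and contains the true model $\mu$ with
weight $w_\mu$. The total expected Hellinger loss of the \emph{Bayes mixture}
is then at most $\ln w_\mu^{-1}$, by an argument going back to Solomonoff
\cite{Sol78}. For MDL, Poland and Hutter \cite{PH05a,PH05b} proved the bound
$21w_\mu^{-1}$, for any sequence of inputs. Li, Mao, Teng and Yang
\cite{LMTY26} recently obtained bounds of the same order for approximate MDL in
sequence prediction. In terms of $w_\mu$ alone this order is optimal, even for
Bernoulli classes \cite{PH06}. A substantially better bound must therefore take
the class into account.

Some results of this kind are known. For i.i.d.\ data and light-tailed priors,
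the \emph{instantaneous} loss at time $n$ is of order $(\ln w_\mu^{-1})/n$
\cite{BC91,Zha06}, which does not sum to a finite total. Cumulative bounds for
least squares based on the eluder dimension \cite{RV13} or on smoothed inputs
\cite{BRS24} also grow with the horizon. The closest earlier result is
\cite[Theorem 11]{PH06}. It gives a total square loss of order
$\ln w_\mu^{-1}$ for Bernoulli classes in which simple parameters keep away
from the true one. That proof treats a single parameter without inputs, and its
authors leave open whether it extends to conditional models.

In this paper we refine the bound $21w_\mu^{-1}$ for regression and
classification with arbitrary inputs. The predictors and the prior are left
unchanged. One chooses a subclass satisfying a mild condition, which is
automatic for Gaussian noise. Only the prior mass outside the subclass is
charged at the rate $w_\mu^{-1}$. The subclass itself costs $\ln w_\mu^{-1}$
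plus the mutual information between the data and a slightly blurred likelihood
function. For exponential families we turn this into a bound that is
independent of the horizon and of the inputs. In particular, the exponential
gap between MDL and Bayes disappears, for natural priors, in the linear
regression classes that serve as the running example of \cite{PH05a}.

Section \ref{secReg} contains the general theorem, its proof, and the
application to regression. Section \ref{secClass} treats classification, and
Section \ref{secConc} discusses the limits of the results.

%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%
\section{Regression}\label{secReg}
%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%

\runin{Setup}
Let $\cX$ be any set and let $\cY=\RR$. Whatever is not specifically about
Gaussians applies equally to a finite $\cY$ with counting measure. The class
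$\cC$ is a countable family of uniformly bounded probability densities
$\nu(y|x)$, with weights $w_\nu>0$ that sum to one. We fix an arbitrary input
sequence $x_1,x_2,\ldots$ and write $\nu_t=\nu(\cdot|x_t)$. The outputs
$y_t\sim\mu_t$ are independent, where $\mu\in\cC$. Put
\[
K=\ln w_\mu^{-1}\qquad\text{and}\qquad k=1+K .
\]
The letter $C$ denotes absolute constants, not always the same. We write $I$
for mutual information, $\Ent$ for Shannon entropy, $\ent$ for differential
entropy, and $\KL$ for the Kullback--Leibler divergence, all in nats. The
squared Hellinger distance $h^2(p,q)=\int(\sqrt p-\sqrt q)^2$ of two
probability densities is at most $\min\{2,\KL(p\|q)\}$. The loss of a predictor
$\psi$ is
\[
H_n^2(\mu,\psi)=\sum_{t=1}^n\E\,h^2\big(\mu_t,\psi(\cdot|y_{<t})\big),
\qquad H^2(\mu,\psi)=\sup_nH_n^2(\mu,\psi).
\]

\begin{Example}\label{exLin}
Take $m$ arbitrary features $\phi_i:\cX\to\RR$, where $1\le m\le\infty$. A
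\emph{rational linear model} is a tuple $\nu=(\sigma,\beta_1,\ldots,\beta_j)$
of rationals, with $j\le m$ finite and $\sigma\ge\sigma_0>0$. It stands for
$y=\sum_i\beta_i\phi_i(x)+N(0,\sigma^2)$. If its entries are
$p_0/q_0,\ldots,p_j/q_j$ in lowest terms with $q_i\ge1$, its \emph{size} is
\begin{equation}\label{eqSize}
|\nu|=\sum_i\big(1+\log_2(|p_i|+q_i)\big).
\end{equation}
Up to a constant factor, this is the number of digits needed to write $\nu$
down. A \emph{rational linear class} is any set of such models. The features
$1,x$ give the classes of \cite[Example 1]{PH05a}, and $1,x,x^2,\ldots$ give
polynomials of unknown degree. None of our bounds depends on $\sigma_0$ or on
the features.
\end{Example}

A \emph{subclass} is a set $\cA\subseteq\cC$ that contains $\mu$. We write
$w(\cdot)$ for the total weight of a set of models. A subclass is
\emph{positive} if its members satisfy $\nu_t(y)>0$ whenever $\mu_t(y)>0$. For
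such $\nu$, let
\[
\ell_t(\nu,y)=\ln\frac{\nu_t(y)}{\mu_t(y)},\qquad
L_t(\nu)=\sum_{s\le t}\ell_s(\nu,y_s),\qquad
Z_t(\nu)=\frac{w_\nu}{w_\mu}e^{L_t(\nu)} .
\]
With $h_t^2(\nu)=h^2(\mu_t,\nu_t)$, the accumulated R\'enyi divergence of order
$\frac12$ is
\[
D_t(\nu)=-2\sum_{s\le t}\ln\big(1-\tfrac12h_s^2(\nu)\big)
\ \ge\ \sum_{s\le t}h_s^2(\nu).
\]
The truncated square $\tau(u)=\min\{1,u^2\}$ satisfies
$\tau(u+u')\le2\tau(u)+2\tau(u')$. We use it to measure how far $\ell_t$ is
from being constant:
\[
v_t(\nu)=\E\,\tau\big(\ell_t(\nu,y)-\ell_t(\nu,y')\big),
\qquad y,y'\sim\mu_t\text{ independent}.
\]

We consider three conditions on a positive subclass $\cA$, with parameters
$\kappa,\lambda\ge1$. Each is to hold for all $\nu\in\cA$ and all $t$:
\begin{align}
h_t^2(\nu)&\le\kappa\,v_t(\nu),\tag{S}\\
\nu_t&\le\kappa\,\mu_t,\tag{B}\\
\Ent(\lfloor L_t(\nu)\rfloor)&\le\lambda\,(1+D_t(\nu)).\tag{E}
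\end{align}
Condition (S) says that a wrong model has a wrong shape in the region where the
data fall. The conditions compare one model at a time with $\mu$, so they do
not restrict the prior or the number of models. Lemma \ref{lemGauss} shows that
\emph{every} Gaussian class satisfies (S) and (E) with absolute constants.

A \emph{representation} of a positive subclass $\cA$ consists of vectors
$\theta_\nu$ in a Euclidean space, with $\theta_\mu=0$, and functions $T_t$ and
$A_t$ such that
\begin{equation}\label{eqRep}
\ell_t(\nu,y)=\langle\theta_\nu,T_t(y)\rangle-A_t(\nu)
\qquad\text{whenever }\mu_t(y)>0 .
\end{equation}
Its \emph{dimension} $d$ is that of the span of the $\theta_\nu$, and its
\emph{radius} is $b=\sup_\nu\|\theta_\nu\|$. For finite $\cA$, its
\emph{condition number} is
\[
\chi=\max\frac{b^d}{\vol(\theta_{\nu^1},\ldots,\theta_{\nu^d})}\ \ge1 .
\]
The maximum is over linearly independent $d$-tuples, and $\vol$ is the
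$d$-dimensional volume of the parallelepiped they span. We set $\chi=1$ if
$d=0$. Every finite positive subclass has a representation by orthonormal
vectors, with $d=|\cA|-1$ and $\chi=1$. In an exponential family, $d$ can be
taken to be at most the number of parameters.

\runin{MDL Predictions}
We use the three predictors of \cite{PH05a}. Let
$\varrho(y_{1:t})=\max_{\nu\in\cC}w_\nu\prod_{s\le t}\nu_s(y_s)$, and break ties
by a fixed enumeration of $\cC$. The \emph{static} predictor
$\stat(\cdot|y_{<t})$ is $\nu_t$, where $\nu$ attains $\varrho(y_{<t})$. This
is MDL as it is normally used. The \emph{dynamic} predictor is
$\varrho(y|y_{<t})=\varrho(y_{<t}y)/\varrho(y_{<t})$, and $\bar\varrho$ is its
normalization. The unit vector of $L^2$ nearest to $\sqrt\varrho$ is
$\sqrt{\bar\varrho}$, so the triangle inequality gives
\begin{equation}\label{eqNorm}
H_n^2(\mu,\bar\varrho)\le4H_n^2(\mu,\varrho).
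\end{equation}

Let $\psi$ be $\stat$ or $\varrho$. Write $\psi_\cB$ for the same predictor
with all maxima restricted to a subclass $\cB$. Rescaling the weights does not
change it, so the result to be improved can be stated as follows.

\begin{Theorem}[{\cite[Theorem 3 and Corollary 4]{PH05a}}]\label{thPH}
For every subclass $\cB$ we have $H^2(\mu,\psi_\cB)\le21\,w(\cB)/w_\mu$.
\end{Theorem}

Losses are subadditive in the class. If $\cB$ is a union of subclasses $\cB_j$,
then at each time $t$, almost surely,
\begin{equation}\label{eqSplit}
h^2\big(\mu_t,\psi_\cB(\cdot|y_{<t})\big)
\le\sum_jh^2\big(\mu_t,\psi_{\cB_j}(\cdot|y_{<t})\big).
\end{equation}
For the static predictor, the left side is one of the terms on the right. For
the dynamic predictor, fix $y$. Then $\varrho_\cB(y|y_{<t})$ is at least
$\varrho_{\cB_j}(y|y_{<t})$ if $\cB_j$ contains the maximizer for $y_{<t}$. It
is at most $\varrho_{\cB_j}(y|y_{<t})$ if $\cB_j$ contains the maximizer for
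$y_{<t}y$. Hence (\ref{eqSplit}) already holds for the integrands.

\runin{Convergence Results}
Here is the main theorem. The predictor uses the whole class $\cC$. The
subclass $\cA$ and the blur $G$ occur only in the bound.

\begin{Theorem}\label{thMain}
Let $\cA$ be a positive subclass. Either let $\psi=\stat$ and assume {\rm(S)},
or let $\psi=\varrho$ and assume {\rm(B)}. Put
$\Pi=21\big(1+w(\cC\setminus\cA)/w_\mu\big)$.
\begin{itemize}
\item[(i)] Let $n\ge1$. Let $G=(G(\nu))_{\nu\in\cA}$ be a random vector,
independent of the data, with $G(\mu)=0$ and
$|G(\nu)|\le\frac12\max\{w_\mu,n^{-1/2}\}$ for all $\nu$. With
$L_n=(L_n(\nu))_{\nu\in\cA}$,
\[
H_n^2(\mu,\psi)\le\Pi+C\kappa\big(1+\ln w_\mu^{-1}+I(y_{1:n};L_n+G)\big).
\]
\item[(ii)] Suppose that $\cA$ has $N<\infty$ elements, satisfies {\rm(E)}, and
has a representation of dimension $d$ and condition number $\chi$. Then
\[
H^2(\mu,\psi)\le\Pi+C\kappa\Big(\lambda d\,\ln\frac{eN}{w_\mu}+\ln\chi\Big).
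\]
\end{itemize}
\end{Theorem}

The choice $\cA=\{\mu\}$ is always allowed, and then (ii) reads
$H^2\le21w_\mu^{-1}$. A larger $\cA$ can improve this exponentially.

\begin{Cor}\label{corLin}
Let $\cC$ be a rational linear class with $m$ features, and let $c>0$ and
$M\ge1$. The following hold on every input sequence.
\begin{itemize}
\item[(i)] For every prior and every $s\ge|\mu|$,
\[
H^2(\mu,\stat)\le C\min\{m,s\}\,(s+K)+21\,w(\{\nu:|\nu|>s\})/w_\mu .
\]
\item[(ii)] If $\sum_\nu w_\nu2^{c|\nu|}\le M$, then
$H^2(\mu,\stat)=O(k\min\{m,k\})$. The constant depends only on $c$ and $M$.
\item[(iii)] If $m<\infty$, all models have $\sigma=1$, and merely
$w_\nu\le M2^{-c|\nu|}$ for all $\nu$, then $H^2(\mu,\stat)=O(k)$. The constant
depends only on $m$, $c$ and $M$.
\end{itemize}
\end{Cor}

Part (ii) applies, for instance, to $w_\nu\propto2^{-5|\nu|}$. Part (iii)
covers every code whose length is at least proportional to the number of
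digits. Any other common noise level reduces to $\sigma=1$ by rescaling $y$ and
the features. On a finite horizon we need neither rational parameters nor any
condition on the prior.

\begin{Cor}\label{corFinite}
Suppose that $\cA=\cC$ satisfies the opening hypotheses of Theorem
\ref{thMain} and has a representation in $\RR^d$ of radius $0<b<\infty$. Let
$\Sigma_n=\sum_{t\le n}\E\|T_t(y_t)-\E T_t(y_t)\|^2<\infty$. Then, for every
prior,
\[
H_n^2(\mu,\psi)\le C\kappa\big(k+d\ln(2+nb^2\Sigma_n)\big).
\]
\end{Cor}

Both parts of Theorem \ref{thMain} rest on the next lemma, in which the class
may shrink over time. Its first step combines the perturbed-leader argument of
online learning \cite{Han57,KV05} with the information about a single
observation, a quantity used for generalization bounds in \cite{BZV20}. Its
second step adapts the estimate of order $w_\mu^{-1}$ from
\cite[Lemma 4 and Theorem 7]{PH05b}. Here that estimate serves to show that a
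blur of size $w_\mu$ costs only a constant, however long the horizon.

\begin{Lemma}\label{lemKey}
Let $\cA$, $\psi$, $n$ and $G$ be as in Theorem \ref{thMain}(i), and let
$\cA\supseteq\cA_1\supseteq\cdots\supseteq\cA_n$ be nonrandom subclasses. Put
\[
S_t=\big(L_t(\nu)+G(\nu)\big)_{\nu\in\cA_t},\qquad I_t=I(y_t;S_t),\qquad
J=\sum_{t\le n}I_t .
\]
Then
$\sum_{t\le n}\E\,h^2\big(\mu_t,\psi_{\cA_t}(\cdot|y_{<t})\big)\le C\kappa(k+J)$.
\end{Lemma}

\begin{Proof}{Proof}
Assume $J<\infty$ and let $\eps=\frac12\max\{w_\mu,n^{-1/2}\}\le\frac12$. Define
\[
\Phi_t^-=\max_{\nu\in\cA_t}\ln Z_{t-1}(\nu),\qquad
\Phi_t=\max_{\nu\in\cA_t}\ln Z_t(\nu),\qquad \Delta_t=\Phi_t-\Phi_t^- .
\]
Let $a_t$ attain $\Phi_t^-$, so that $a_t$ is the static choice at time $t$. A
tilde marks the same quantities for $\tilde Z_t(\nu)=e^{G(\nu)}Z_t(\nu)$. Since
$\E\sum_\nu Z_t(\nu)\le w_\mu^{-1}$ and $Z_t(\mu)=\tilde Z_t(\mu)=1$, all these
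maxima are attained almost surely, and they are nonnegative and integrable.
Moreover $\Phi_{t+1}^-\le\Phi_t$, with or without tilde, and we have
$\Phi_1^-\le K$ and $\tilde\Phi_1^-\le K+\frac12$. Write $\E_{t-1}$ for
expectation given $(G,y_{<t})$.

\smallskip\noindent\emph{Step 1: The blurred maximum.}
The model $\nu$ attaining $\tilde\Phi_t$ is a function of $S_t$, and
$\tilde\Delta_t\le\ell_t(\nu,y_t)$. Every conditional probability density $q$
satisfies $\E\ln[q(y_t|S_t)/\mu_t(y_t)]\le I_t$. With $q=\frac12(\mu_t+\nu_t)$
this gives
\[
I_t\ \ge\ \E\ln\frac{1+e^{\tilde\Delta_t}}2
\ =\ \tfrac12\E\tilde\Delta_t+\E\ln\cosh(\tilde\Delta_t/2).
\]
Now $\ln\cosh(u/2)\ge\tau(u)/9$ and
$\sum_t\tilde\Delta_t\ge\tilde\Phi_n-\tilde\Phi_1^-\ge-k$. Therefore
\begin{equation}\label{eqBlur}
\sum_t\E\,\tau(\tilde\Delta_t)\le9(k+J).
\end{equation}

\noindent\emph{Step 2: A rough bound on the drift.}
We have $\ell_t(a_t,y_t)\le\Delta_t$. Put
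\[
\gamma_t=\E_{t-1}\big[e^{\Delta_t}-e^{\ell_t(a_t,y_t)}\big]\ge0 .
\]
Then $\E_{t-1}\Delta_t\le\E_{t-1}e^{\Delta_t}-1\le\gamma_t$. Let $Y_t$ be the
sum minus the maximum of the $Z_t(\nu)$, $\nu\in\cA_t$. Let $Y_t^-$ be the same
for the $Z_{t-1}(\nu)$, $\nu\in\cA_t$. We have
\[
Y_t=\sum_{\nu\in\cA_t\setminus\{a_t\}}Z_t(\nu)
-e^{\Phi_t^-}\big(e^{\Delta_t}-e^{\ell_t(a_t,y_t)}\big).
\]
Each $Z_t(\nu)$ is a supermartingale and $\Phi_t^-\ge0$, so
$\E_{t-1}Y_t\le Y_t^--\gamma_t$. Also $0\le Y_{t+1}^-\le Y_t$ and
$Y_1^-\le w_\mu^{-1}$. The same argument applies with tildes, starting from
$\tilde Y_1^-\le e^{1/2}w_\mu^{-1}$. Hence
\begin{equation}\label{eqRough}
\sum_t\E\gamma_t\le w_\mu^{-1},\qquad\sum_t\E\tilde\gamma_t\le2w_\mu^{-1}.
\end{equation}

\noindent\emph{Step 3: Removing the blur.}
We claim that $\sum_t\E(\Delta_t-\tilde\Delta_t)^2\le9$. If $2\eps=n^{-1/2}$,
this follows from $|\Delta_t-\tilde\Delta_t|\le2\eps$. So let $2\eps=w_\mu$.

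Consider the sequence $\Phi_1^-,\Phi_1,\Phi_2^-,\ldots,\Phi_n$, with the
filtration in which $G$ is known from the start and $y_t$ is revealed between
$\Phi_t^-$ and $\Phi_t$. Call the conditional expectations of its increments
\emph{drifts}. The drift is at most $\gamma_t$ in the step that reveals $y_t$,
and at most zero in the other steps. The expected sum of all drifts is at least
$-K$. By $|u|=2u_+-u$ and (\ref{eqRough}), the expected sum of their absolute
values is at most $2w_\mu^{-1}+K\le3w_\mu^{-1}$. For the blurred sequence the
corresponding bound is $4w_\mu^{-1}+k\le5w_\mu^{-1}$.

The difference $X_0,\ldots,X_{2n-1}$ of the two sequences satisfies
$|X_j|\le\eps$. Thus
\[
\E\sum_j(X_j-X_{j-1})^2
=\E\Big[X_{2n-1}^2-X_0^2-2\sum_jX_{j-1}(X_j-X_{j-1})\Big]
\le\eps^2+16\eps w_\mu^{-1}\le9 .
\]
This proves the claim. With (\ref{eqBlur}) we obtain
\begin{equation}\label{eqActual}
\sum_t\E\,\tau(\Delta_t)\le C(k+J).
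\end{equation}
Under (B) we have $e^{\Delta_t}\le\kappa$, and the loss of $\varrho_{\cA_t}$ at
time $t$ equals $\E_{t-1}(e^{\Delta_t/2}-1)^2\le\kappa\,\E_{t-1}\tau(\Delta_t)$.
This settles the dynamic case.

\smallskip\noindent\emph{Step 4: Resampling the last observation.}
Fix $t$ and write $\omega=(G,y_{<t})$ and $y=y_t$. Let $(\omega',y')$ be a
conditionally independent copy of $(\omega,y)$ given $S_t$. Primes mark
quantities computed from the copy. Put
\[
\Gamma=\ell_t(a_t,y)-\ell_t(a_t,y'),
\]
where $a_t$ is computed from $\omega$ in both terms. The two samples give the
same $S_t$, and hence the same $\tilde Z_t(a_t)$ and the same $\tilde\Phi_t$. It
follows that
\[
(\tilde\Phi_t^-)'\ \ge\ \ln\tilde Z'_{t-1}(a_t)
\ =\ \ln\tilde Z_{t-1}(a_t)+\Gamma\ \ge\ \tilde\Phi_t^--2\eps+\Gamma ,
\]
that is, $\Gamma-2\eps\le\tilde\Delta_t-\tilde\Delta_t'$. Let $P$ be the law of
$(\omega,y,y')$, and let $W=\tau((\Gamma-2\eps)_+)\in[0,1]$. We have shown that
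$\E_PW\le4\,\E\,\tau(\tilde\Delta_t)$.

Let $Q$ be the law of the triple when $y'\sim\mu_t$ is instead independent of
$(\omega,y)$. Under $P$, the variable $y'$ depends on $(\omega,y)$ only through
$S_t$. So $\KL(P\|Q)=I(y';S_t)=I_t$. Applying $q\le2p+2(\sqrt p-\sqrt q)^2$ to
the densities of $P$ and $Q$, we get
\[
\E_QW\le2\E_PW+2I_t\le8\,\E\,\tau(\tilde\Delta_t)+2I_t .
\]
Under $Q$ the three variables are independent and $\Gamma$ is symmetric. Since
$\Gamma_+=(\Gamma-2\eps)_++\min\{\Gamma_+,2\eps\}$,
\begin{equation}\label{eqExchange}
\E\,v_t(a_t)=2\,\E_Q\tau(\Gamma_+)
\le32\,\E\,\tau(\tilde\Delta_t)+8I_t+4\,\E_Q\min\{|\Gamma|,2\eps\}^2 .
\end{equation}

It remains to sum the last term over $t$. If $2\eps=n^{-1/2}$, the sum is at
most $4$. Otherwise $2\eps=w_\mu$. Abbreviate $\ell=\ell_t(a_t,y_t)$ and
$\Delta=\Delta_t\ge\ell$. Then
$\E_Q\min\{|\Gamma|,2\eps\}^2\le4\,\E\min\{|\ell|,2\eps\}^2$, and
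\[
\min\{|\ell|,2\eps\}^2\le2\tau(\Delta)+8e\eps\,(e^\Delta-e^\ell).
\]
For $|\Delta|>1$ this inequality is trivial. For $|\Delta|\le1$ its left side
is at most $2\Delta^2+4\eps\min\{\Delta-\ell,1\}$, and
$\min\{\Delta-\ell,1\}\le2(1-e^{\ell-\Delta})\le2e(e^\Delta-e^\ell)$. By
(\ref{eqRough}) and (\ref{eqActual}), the last term of (\ref{eqExchange})
therefore sums to at most $C(k+J)$. Altogether $\sum_t\E\,v_t(a_t)\le C(k+J)$,
and (S) settles the static case.
\end{Proof}

\begin{Proof}{Proof of Theorem \ref{thMain}}
Split $\cC$ into $\cA$ and $\{\mu\}\cup(\cC\setminus\cA)$. By Theorem
\ref{thPH}, the second part has loss at most $\Pi$. By (\ref{eqSplit}), it
remains to bound the loss of $\psi_\cA$.

Suppose that $V$ is a random vector such that each $S_t$ is a function of
$(V,y_{t+1:n})$. The outputs are independent, so the chain rule gives
\begin{equation}\label{eqChain}
J\le\sum_{t\le n}I(y_t;V\mid y_{t+1:n})=I(y_{1:n};V).
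\end{equation}
With $\cA_t=\cA$ and $V=L_n+G$, Lemma \ref{lemKey} now yields (i).

We turn to (ii). If $d=0$, each $\ell_t(\nu,\cdot)$ is constant. Either (S) or
(B) then forces $\nu_t=\mu_t$ almost everywhere, and $\psi_\cA$ has no loss. So
let $d\ge1$. Fix $n$ and a threshold $R\ge\ln(N/w_\mu)$. For $0\le t\le n$ put
\[
U_t=\operatorname{span}\{\theta_\nu:\nu\in\cA,\ D_t(\nu)\le R\},\qquad
\cA_t=\{\nu\in\cA:\theta_\nu\in U_t\}.
\]
These sets are nonrandom and decreasing. Call $t$ \emph{exceptional} if
$U_t\ne U_{t-1}$. There are at most $d$ exceptional times, and the loss at each
is at most $2\kappa$. At any other time, $\cA$ is the union of $\cA_t$ and the
pairs $\{\mu,\nu\}$ with $D_{t-1}(\nu)>R$. We bound these parts separately and
use (\ref{eqSplit}).

\smallskip\noindent\emph{The pairs.}
The loss of $\psi_{\{\mu,\nu\}}$ at time $t$ is at most $\sqrt z\,h_t^2(\nu)$,
where $z=Z_{t-1}(\nu)$. Indeed, the static predictor chooses $\nu$ only if
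$z\ge1$. For the dynamic predictor, let $r=\nu_t/\mu_t$. The ratio of the
prediction to $\mu_t$ is $\max\{1,zr\}/\max\{1,z\}$. If $z\ge1$, it lies between
$1$ and $r$. If $z<1$, use $(\sqrt{zr}-1)_+^2\le z(\sqrt r-1)^2$.

We now telescope affinities, a standard device that is also used in
\cite{LMTY26}. From $\E\sqrt{Z_t(\nu)}=\sqrt{w_\nu/w_\mu}\,e^{-D_t(\nu)/2}$ we
get
\[
h_t^2(\nu)\,\E\sqrt{Z_{t-1}(\nu)}=2\,\E\sqrt{Z_{t-1}(\nu)}-2\,\E\sqrt{Z_t(\nu)} .
\]
Since $\sum_{\nu\in\cA}\sqrt{w_\nu}\le\sqrt N$, this gives
\begin{equation}\label{eqPairs}
\sum_{\nu\in\cA}\ \sum_{t:\,D_{t-1}(\nu)>R}h_t^2(\nu)\,\E\sqrt{Z_{t-1}(\nu)}
\le2\sqrt{N/w_\mu}\;e^{-R/2}\le2 .
\end{equation}

\noindent\emph{The classes $\cA_t$.}
Let $g$ be independent of the data and uniform on a cube in $U_0$, centered at
zero, of side $\eta=w_\mu/(b\sqrt d)$. Put $G(\nu)=\langle\theta_\nu,g\rangle$.
Then $|G(\nu)|\le w_\mu/2$, so Lemma \ref{lemKey} applies. We have to bound $J$.

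Let $d_t=\dim U_t$. Choose $\nu^1,\ldots,\nu^d\in\cA$ such that, for every
$t\le n$, the first $d_t$ of them satisfy $D_t(\nu^i)\le R$ and their vectors
form a basis of $U_t$. This is done by choosing a basis for $t=n$ and extending
it as $t$ decreases. Let $n_i$ be the largest $t\in\{0,\ldots,n\}$ with
$i\le d_t$, and define $V\in\RR^d$ by
\[
V_i=L_{n_i}(\nu^i)+G(\nu^i).
\]
By (\ref{eqRep}), $L_t(\nu)+G(\nu)$ is a linear function of $\theta_\nu$ plus a
nonrandom term. So $S_t$ is determined by its coordinates
$\nu^1,\ldots,\nu^{d_t}$. These can be computed from $(V,y_{t+1:n})$, because
$n_i\ge t$ for $i\le d_t$. Hence (\ref{eqChain}) gives
$J\le\ent(V)-\ent(V|y_{1:n})$.

Given the data, $V$ is uniform on a parallelepiped of volume
\[
\eta^d\vol(\theta_{\nu^1},\ldots,\theta_{\nu^d})\ge(w_\mu/\sqrt d)^d/\chi .
\]
Given $\lfloor L_{n_i}(\nu^i)\rfloor$, the coordinate $V_i$ lies in an interval
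of length $2$. By (E), therefore, $\ent(V_i)\le\lambda(1+R)+\ln2$. Using
$d\le N$, we conclude that
\begin{equation}\label{eqJ}
J\le d\Big(\lambda(1+R)+\ln\frac{2\sqrt d}{w_\mu}\Big)+\ln\chi
\le2\lambda d(1+R)+\ln\chi .
\end{equation}
No term of the resulting bound depends on $n$. Taking $R=\ln(N/w_\mu)$ proves
(ii).
\end{Proof}

\begin{Proof}{Proof of Corollary \ref{corFinite}}
Apply Theorem \ref{thMain}(i) with $G(\nu)=\langle\theta_\nu,g\rangle$, where
$g$ is uniform on a centered cube in $\RR^d$ of side $\eta=1/(b\sqrt{dn})$.
Then $L_n+G$ is a function of $V=g+\sum_{t\le n}T_t(y_t)$. Gaussians maximize
entropy for a given total variance, so
\[
I(y_{1:n};V)=\ent(V)-d\ln\eta
\le\tfrac d2\ln\big(2\pi e(nb^2\Sigma_n+\tfrac1{12})\big).
\]
This is at most $Cd\ln(2+nb^2\Sigma_n)$.
\end{Proof}

\runin{Gaussian Noise}
To check (E) we use the bound
\begin{equation}\label{eqEnt}
\Ent(\lfloor X\rfloor)\le C+\ln(1+\E|X|),
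\end{equation}
which follows by comparison with a two-sided geometric distribution.

\begin{Lemma}\label{lemGauss}
If all $\nu_t$ are Gaussian, with arbitrary means and positive variances, then
{\rm(S)} and {\rm(E)} hold with absolute constants $\kappa$ and $\lambda$.
\end{Lemma}

\begin{Proof}{Proof}
After an affine change of $y$ we have $\mu_t=N(0,1)$ and $\nu_t=N(a,z)$. Then
$\ell_t(\nu,y)=\alpha_1y+\alpha_2y^2+\text{const}$, with $\alpha_1=a/z$ and
$\alpha_2=(1-1/z)/2$. From $\ln z\le z-1$ we get
\begin{equation}\label{eqGaussKL}
\KL(\mu_t\|\nu_t)\le\frac{(z-1)^2+a^2}{2z}=2z\alpha_2^2+\tfrac12z\alpha_1^2 .
\end{equation}
Let $r=\|(\alpha_1,\alpha_2)\|$. If $r\le\frac14$, then $z\le2$ and
$h_t^2(\nu)\le4r^2$. So $h_t^2(\nu)\le32\tau(r)$ in every case. On the other
hand, $\tau(ru)\ge\tau(r)\tau(u)$ implies
\[
v_t(\nu)\ge\tau(r)\min_{u_1^2+u_2^2=1}
\E\,\tau\big(u_1(y-y')+u_2(y^2-y'^2)\big).
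\]
The minimum is that of a positive continuous function on the circle. This
proves (S).

The formula for the affinity of two Gaussians gives
\[
e^{2(D_t(\nu)-D_{t-1}(\nu))}=\frac{(1+z)^2}{4z}\,e^{a^2/(1+z)}
\ge1+\frac{(z-1)^2+a^2}{4z}.
\]
By (\ref{eqGaussKL}) and the superadditivity of $e^{2u}-1$ on $[0,\infty)$, it
follows that $-\E L_t(\nu)\le2(e^{2D_t(\nu)}-1)$. Also
$\E L_t(\nu)_+\le\E e^{L_t(\nu)}\le1$. Hence $\E|L_t(\nu)|\le2e^{2D_t(\nu)}$,
and (\ref{eqEnt}) gives (E).
\end{Proof}

\begin{Proof}{Proof of Corollary \ref{corLin}}
(i) Let $\cA=\{\nu:|\nu|\le s\}$, and note that $s\ge2$. Since
$\sum_{p\in\mathbb Z,\,q\ge1}(|p|+q)^{-4}<2$, we have
$\sum_\nu2^{-4|\nu|}\le\sum_{j\ge0}8^{-j}<2$. So $N\le2^{4s+1}$.

Represent $\cA$ by $\theta_\nu=\vartheta_\nu-\vartheta_\mu$, where
\[
\vartheta_\nu=\sigma^{-2}(1,\beta_1,\beta_2,\ldots),\qquad
T_t(y)=\big(-y^2/2,\ y\phi_1(x_t),\ y\phi_2(x_t),\ldots\big).
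\]
Only the first $\min\{m,s\}+1$ coordinates are needed, which bounds $d$. Each
$\vartheta_\nu$ has norm at most $2^{2s}$, and its entries have a common
denominator of at most $2^{2s}$. So $b\le2^{2s+1}$, and each $\theta_\nu$ has a
common denominator of at most $2^{4s}$. The Gram determinant of linearly
independent integer vectors is at least one. Hence every volume in the
definition of $\chi$ is at least $2^{-4sd}$, and $\chi\le2^{(6s+1)d}$. Theorem
\ref{thMain}(ii) and Lemma \ref{lemGauss} give the claim.

(ii) Take $s=c^{-1}\log_2(M/w_\mu)$ in (i). Then $|\mu|\le s$, and the models
of size greater than $s$ have total weight at most $M2^{-cs}=w_\mu$.

(iii) Let $s_0=(2/c)\log_2(2M/w_\mu)\ge|\mu|$. By (i), the subclass of models
of size at most $s_0$ has loss $O(k)$. By (\ref{eqSplit}), it suffices to show
that the losses of the subclasses
\[
\cB_s=\{\mu\}\cup\{\nu:s<|\nu|\le2s\},\qquad s=s_0,\,2s_0,\,4s_0,\ldots
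\]
sum to $O(1)$. A model $\nu\ne\mu$ in $\cB_s$ has $w_\nu/w_\mu\le2^{-cs/2}$. It
can be chosen at time $t$ only if $2L_{t-1}(\nu)\ge cs\ln2$. But
$2\sup_\nu L_{t-1}(\nu)$ is at most the squared norm of the projection of the
noise vector onto a fixed subspace of dimension at most $m$. By the Chernoff
bound for chi-square variables, the probability that the choice from $\cB_s$ at
time $t$ differs from $\mu$ is at most $p_s=2^{m/2-cs/4}$.

Apply the construction in the proof of Theorem \ref{thMain}(ii) to $\cB_s$,
with $R=\ln(N/w_\mu)+2s=O(s)$. By (\ref{eqPairs}), choices with
$D_{t-1}(\nu)>R$ cost at most $2e^{-s}$ in total. By (\ref{eqJ}) and the
estimates in (i), $J=O(s)$.

Now let $D_{t-1}(\nu)\le R$ with $t$ not exceptional, so that $\nu\in\cA_t$.
Let $u$ be the mean of $\nu_t$ minus that of $\mu_t$. The coordinate
$L_t(\nu)+G(\nu)$ of $S_t$ has covariance $u$ with $y_t$. Its variance is at
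most $4D_{t-1}(\nu)+u^2+1$. The mutual information between a Gaussian variable
and any other variable is at least half their squared correlation. Therefore
\[
I_t\ge\frac{u^2}{2(4R+u^2+1)}\ge\frac{\tau(u)}{8R+4}\ge\frac{h_t^2(\nu)}{16R+8}.
\]
The loss of $\cB_s$ up to any time $n$ is thus at most
$2e^{-s}+p_s\big(2d+(16R+8)J\big)=2e^{-s}+O(s^22^{-cs/4})$. This sums to $O(1)$.
\end{Proof}

The order $k\min\{m,k\}$ cannot be improved. The next example uses
geometrically spaced parameters, as does \cite[Proposition 5]{PH06}, and
repeats them in each coordinate.

\begin{Example}\label{exLower}
Let $1\le m\le s$ be integers with $s\ge2$. Take $\cX=\RR^m$ with the
coordinates as features, and $\sigma=1$. The true model is $\beta=0$. For
$1\le i\le m$ and $1\le j\le s$, let $\nu^{ij}$ be the model $\beta=2^{-j}e_i$.
Give all these models, including $\mu$, the weight $2^{-4s}$, and put the
remaining weight on $\beta=e_1$. Since $|\nu^{ij}|\le2s+3$, we have
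$\sum_\nu w_\nu2^{|\nu|}\le20$. Also $K=4s\ln2$.

Present the inputs $2^je_i+2^s\sum_{i'<i}e_{i'}$ in lexicographic order of
$(i,j)$, and consider step $(i,j)$ with $j\ge2$. The only models whose mean is
now less than $1$ are $\mu$, the $\nu^{i'j'}$ with $i'>i$, and the $\nu^{ij'}$
with $j'>j$. Each of them has an $i$-th coefficient $u\in[0,2^{-j})$, and its
log-likelihood ratio so far is
\[
f(u)=uX-\tfrac12u^2z,\qquad\text{where }z=\sum_{1\le l<j}4^l\le4^j
\text{ and }X\sim N(0,z).
\]
That of $\nu^{ij}$ is $f(2^{-j})$. The event $X\ge2^{-j}z$ has probability at
least $\Prob(N(0,1)\ge1)>0.15$. On this event $f$ is strictly increasing on
$[0,2^{-j}]$, so $\nu^{ij}$ beats all the listed models. The chosen model then
has mean at least $1$, and its loss is at least $2(1-e^{-1/8})>0.23$. Hence
\[
H^2(\mu,\stat)\ge m(s-1)/30 .
\]
This is of order $mk$, and of order $k^2$ when $m=s$.
\end{Example}

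The unnormalized dynamic predictor does not obey Corollary \ref{corLin}(i).
Take $N$ equally weighted slopes $1,\ldots,N$ and let $x_1\to\infty$. The mass
of its first prediction tends to $N$, so its loss is of order $N=w_\mu^{-1}$.

%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%
\section{Classification}\label{secClass}
%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%

Let $\cY$ be finite. For positive classes, all three conditions now follow from
a lower bound on the true label probabilities, so all three predictors are
covered. A \emph{rational logistic model} with features $\phi_i(x,y)$ is given
by
\[
\nu(y|x)\propto\exp\Big(\sum_{i\le j}\beta_i\phi_i(x,y)\Big),
\]
with rational $\beta_i$ and finite $j\le m$. Its size is (\ref{eqSize}), summed
over the $\beta_i$.

\begin{Theorem}\label{thClass}
Let $\cY$ be finite, let $\cC$ be positive, and suppose that
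$\mu_t(y)\ge\delta>0$ for all $t$ and $y$. Then {\rm(S)} and {\rm(B)} hold with
$\kappa=2/\delta$, and {\rm(E)} holds with $\lambda=C\ln(e/\delta)$. In
particular, each $\psi\in\{\stat,\varrho,\bar\varrho\}$ satisfies
\begin{equation}\label{eqClass}
H_n^2(\mu,\psi)\le C\delta^{-1}\big(1+\ln w_\mu^{-1}+\Ent(L_n)\big).
\end{equation}
If $\cC$ consists of rational logistic models with $m$ features and
$\sum_\nu w_\nu2^{c|\nu|}\le M$, then
\[
H^2(\mu,\psi)=O\big(\delta^{-1}\ln(e/\delta)\;k\min\{m,k\}\big),
\]
with a constant depending only on $c>0$ and $M$.
\end{Theorem}

\begin{Proof}{Proof}
Condition (B) is immediate. For (S), let $u$ be the difference between the
largest and the smallest value of $\ell_t(\nu,\cdot)$. Every value is at
distance at least $u/2$ from one of these two, so
$v_t(\nu)\ge\delta\,\tau(u/2)$. Hoeffding's lemma gives
$0=\ln\E e^{\ell_t}\le\E\ell_t+u^2/8$. Hence
$h_t^2(\nu)\le\min\{2,u^2/8\}\le2\tau(u/2)$, which proves (S).

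For (E), fix $\nu$ and drop it from the notation. Put
$\hat\ell_s=\max\{\ell_s,-1\}$ and $r=e^{\ell_s/2}$. Then $\E(r-1)^2=h_s^2$ and
$2\E(r-1)=-h_s^2$. Moreover $|\hat\ell_s|\le C|r-1|$ and
$|\hat\ell_s-2(r-1)|\le C(r-1)^2$. So both the variance and the absolute value
of the mean of $\hat L_t=\sum_{s\le t}\hat\ell_s$ are at most $CD_t$. By
(\ref{eqEnt}), $\Ent(\lfloor\hat L_t\rfloor)\le C(1+D_t)$.

The variable $\ell_s-\hat\ell_s$ is nonzero with probability
$p\le h_s^2/(1-e^{-1/2})^2\le7h_s^2$. Each of its nonzero values has probability
at least $\delta$, so its entropy is at most $p\ln(e/\delta)$. These variables
for $s\le t$, together with $\lfloor\hat L_t\rfloor$, leave at most two
possible values for $\lfloor L_t\rfloor$. This proves (E).

Theorem \ref{thMain}(i) with $\cA=\cC$ and $G=0$ gives (\ref{eqClass}). For
logistic models, let $\theta_\nu$ be the difference of the coefficient vectors
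of $\nu$ and $\mu$. The estimates of $N$, $d$ and $\chi$ and the choice of $s$
are then as in the proof of Corollary \ref{corLin}(i) and (ii). The bounds for
$\bar\varrho$ follow from (\ref{eqNorm}).
\end{Proof}

Since $(p-q)^2\le4(\sqrt p-\sqrt q)^2$ for $p,q\in[0,1]$, the same bounds hold
for the quadratic loss.

The noise condition cannot be dropped. For binary labels and inputs
$(x,z)\in\RR^2$, let model $j\ge1$ have log-odds $z(1-2(x-j)^2)$ and weight
proportional to $j^{-2}$. This is a rational logistic class with three
features, and it satisfies the moment condition with $c=\frac14$. Let model $N$
be true, and present the inputs $(1,z),\ldots,(N-1,z)$. As $z\to\infty$, with
probability tending to one all labels are $0$ and static MDL chooses model $t$
at each time $t<N$. The loss tends to $2(N-1)$, although $K\le2\ln N+1$.

%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%
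\section{Discussion and Conclusions}\label{secConc}
%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%

On noisy data, the loss of static MDL can be much larger than the Bayesian
bound only if the likelihood function carries much information about the
sample. In an exponential family this needs either many dimensions or
parameters spread over many scales. The slow Bernoulli class of \cite{PH06} is
of the second kind: it has exponentially many scales at a single description
length. A code that pays for the digits of rational parameters rules this out.
In fixed dimension, MDL then meets Solomonoff's bound up to a constant factor.

The order $w_\mu^{-1}$ remains correct for the worst countable class, and there
Theorem \ref{thMain} gives nothing beyond Theorem \ref{thPH}. We have not tried
to optimize constants. Corollary \ref{corLin} holds uniformly in the input
sequence, so it also covers random inputs that are independent of the noise.
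It does not cover inputs chosen in response to past outputs, because the
resampling step and (\ref{eqChain}) use the independence of the $y_t$.

Two further cases are left open. One is the normalized dynamic predictor under
Gaussian noise. The other is regression on an infinite horizon with the prior
given by Kolmogorov complexity. That prior assigns short codes to some
rationals of enormous size, so Corollary \ref{corLin}(ii) and (iii) do not
apply to it.

\end{document}
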